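# Calibrating NEWMA: an optimal dimension-free error bound for the null distribution of recursive averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NEWMA change-point detector of Keriven, Garreau and Poli compares two exponentially weighted averages of features, with forgetting factors $\lambda<\Lambda$. Its authors proved that, on i.i.d. data whose features have a finite fourth moment, the squared statistic converges to a Gaussian quadratic form. We determine how accurate this limit is. At a given time after burn-in, and for every threshold above the mean, it predicts the false alarm probability within $C\beta\Lambda$, where $\beta$ is a kurtosis of the features and $C$ is an absolute constant. This holds in any separable Hilbert space, with no smoothness assumption on the data and no condition on the eigenvalues of the covariance. The bound is optimal: in the worst case, no threshold computed from the covariance does better by more than a factor depending on the target level. Sliding windows do not share this property. With a window of size $B$ their error can be of order $B^{-1/2}$, against $B^{-1}$ for the corresponding NEWMA with a fixed ratio $\Lambda/\lambda$.

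## 1 Introduction

An online change-point detector raises an alarm when a statistic exceeds a threshold, and choosing that threshold requires the distribution of the statistic in the absence of change. For a model-free method this distribution is out of reach, and it is usually replaced by a Gaussian limit. We ask how much is lost in this replacement for NEWMA [11], a detector designed to imitate a sliding window without storing samples. We find that, in the worst case, the imitation is easier to calibrate than the window itself.

### 1.1 Framework: weighted averages of features

Let $(x_t)$ be i.i.d. samples, and let $\Psi$ be a feature map with values in a separable real Hilbert space $\mathcal H$. Complex features are covered by identifying $\mathbb C^m$ with $\mathbb R^{2m}$. Given $0<\lambda<\Lambda<1$ and a deterministic $\mathbf z_0=\mathbf z_0'$, NEWMA computes
$$
\mathbf z_t=(1-\Lambda)\mathbf z_{t-1}+\Lambda\Psi(x_t),\qquad \mathbf z'_t=(1-\lambda)\mathbf z'_{t-1}+\lambda\Psi(x_t),
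$$
and flags $t$ when $\|\mathbf z_t-\mathbf z_t'\|$ is large.

Write $\theta=\mathbb E\Psi(x)$ and $X=\Psi(x)-\theta$. We assume throughout that $0<\mathbb E\|X\|^4<\infty$. Let $\Sigma$ be the covariance operator of $X$, with eigenvalues $\xi_1\ge\xi_2\ge\cdots$, and define the **kurtosis**
$$
\beta=\frac{\mathbb E\|X\|^4}{\|\Sigma\|_{\rm HS}^2}\ge1,\qquad \|\Sigma\|_{\rm HS}^2=\sum_j\xi_j^2 .
$$

In the stationary regime, where the recursions have run since time $-\infty$, the vector $\mathbf z_t-\mathbf z'_t$ gives the sample of age $s$ the weight
$$
\gamma_s=\Lambda(1-\Lambda)^s-\lambda(1-\lambda)^s .
$$
These weights sum to zero. After division by their $\ell^2$ norm $\|\gamma\|$, the vector therefore has the form
$$
S=\sum_{s\ge0}w_sX_s,\qquad \sum_{s\ge0}w_s^2=1, \tag{1}
$$
where the $X_s$ are independent copies of $X$.

The Sliding Window (SW) method compares two consecutive blocks of $B$ samples. It also has the form (1), with $2B$ weights equal to $\pm(2B)^{-1/2}$. When $\Lambda/\lambda$ is fixed and $\Lambda\to0$, the window size associated with NEWMA in [11, Prop. 1] is of order $1/\Lambda$.

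### 1.2 Calibration from the limit distribution

Let $G\sim\mathcal N(0,\Sigma)$ and
$$
Y=\|G\|^2=\sum_j\xi_jW_j^2,
$$
with independent standard normal variables $W_j$. The variable $Y$ has mean $\operatorname{tr}\Sigma$ and variance $2\|\Sigma\|_{\rm HS}^2$.

The theorem on convergence under the null in [11] states that the normalized squared statistic tends in law to $Y$ when $\Lambda\to0$ with $\Lambda/\lambda$ fixed. Its authors suggest taking a quantile of $Y$ as the threshold, with eigenvalues estimated as in [9]. They give no rate.

For a model-free method, one wants a rate that is uniform over the unknown distribution. Two things stand in the way. The data may be discrete, and the spectrum of $\Sigma$ may consist of one or two large eigenvalues followed by many small ones.

### 1.3 Contributions and outline of the paper

In Sec. 3 we prove that the error of the limit distribution is at most $C\beta\Lambda$ for all thresholds above the mean, with $C$ absolute. The weights enter only through one inequality, which holds for every linear combination of exponentially weighted averages.

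In Sec. 4 we prove three lower bounds.

- At every target level, every threshold computed from the covariance and the weights has worst-case error of order at least $\min(1,\beta\Lambda)$, for $\beta\ge5$.
- For SW, the error can be of order $B^{-1/2}$ even when $\beta=1$.
- Our upper bound extends to all thresholds above $\operatorname{tr}\Sigma-\vartheta\|\Sigma\|_{\rm HS}$ for any $\vartheta<1$, with a constant depending on $\vartheta$. It fails at $\vartheta=1$, where the error can be of order $\Lambda^{1/4}$.

In Sec. 5 we deduce the false alarm probability of the adaptive threshold of [11], in the limit of slow adaptation. All proofs are in the appendices.

## 2 Related Work

For sums of $n$ i.i.d. vectors with *equal* weights, the Gaussian approximation of the probability of a centered ball is tied to the counting of lattice points, as Esseen observed [6]. Under a fourth moment, Bentkus and Götze [2] obtained the rate $1/n$ when the covariance has at least nine nonzero eigenvalues. Götze and Zaitsev [8] obtained it in every finite dimension at least five. The constants in these results depend on the eigenvalues, and examples of Senatov [15] show that small eigenvalues can slow down Gaussian approximation on balls. Recently, Naumov, Samsonov, Spokoiny and Ulyanov [13] proved effective-dimension bounds for independent summands. For balls with bounded centers, they reach the rate $n^{-1/2}$ under a fourth moment bound and a lower bound on the fifth eigenvalue.

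The idea that *unequal* weights can remove the lattice obstruction is due to Klartag and Sodin [12]. On the real line, they obtain the rate $1/n$ for most weight vectors, and for weights satisfying an arithmetic condition. Ayvazyan and Ulyanov [1] extended the result for most weight vectors to a fixed finite dimension. For exponential weights on the real line, Gerber [7] proved a Berry–Esseen bound of order $\sqrt\Lambda$.

For one fixed distribution in a fixed finite dimension, one would expect Fourier methods to give the order $\Lambda$. The point of our bound is its uniformity. We know of no earlier bound of this order, for any choice of weights, that is free of both the dimension and the individual eigenvalues.

Our proof uses Lindeberg's replacement method. Using the Gaussian variables already introduced to smooth the next replacement is a classical device; see for instance Bolthausen [4]. We combine it with a localized Gaussian integration by parts, in the style of Malliavin calculus, as Bally and Talay did for Euler schemes [3].

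In change-point detection, thresholds can also be derived from concentration inequalities, as in [11, Prop. 2] and in the random feature detector of Kalinke and Gavioli-Akilagun [10]. These need no knowledge of $\Sigma$. They bound the false alarm probability from above, whereas we approximate it from both sides.

## 3 Accuracy of the limit distribution

### 3.1 Gradual forgetting

Let $v_s=\sum_{j\ge s}w_j^2$ be the share of the variance carried by the samples of age at least $s$. We say that the weights **forget at rate at most $\ell$** if
$$
w_s^2\le \ell\,v_s\qquad\text{for all }s\ge0. \tag{2}
$$
For small $\ell$, this asks that each sample be negligible compared with the samples older than itself. A finite window violates (2) for every $\ell<1$, because its oldest sample has $w_s^2=v_s$. Recursive averages satisfy it.

**Proposition 1 (Recursive averages forget gradually).** *Let $w_s=\sum_{j=1}^kc_j(1-\lambda_j)^s$, with real $c_j$ and $\lambda_j\in(0,1)$. Then (2) holds with $\ell=2\sum_j\lambda_j$.*

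*In particular, the weights $w=\gamma/\|\gamma\|$ of NEWMA satisfy (2) with $\ell=4\Lambda$. For these weights, moreover,*
$$
\|\gamma\|^2=\frac{2(\Lambda-\lambda)^2}{(2-\Lambda)(2-\lambda)(\Lambda+\lambda-\Lambda\lambda)},\qquad \sum_sw_s^4\ge\frac{\Lambda}{256}.
$$

### 3.2 A bound without spectral conditions

Our main result is proved in App. A.1.

**Theorem 2 (Error under the null).** *For every $\vartheta\in[0,1)$ there is a constant $C_\vartheta$, depending only on $\vartheta$, with the following property. If the weights in (1) satisfy (2), then for all $\tau\ge\operatorname{tr}\Sigma-\vartheta\|\Sigma\|_{\rm HS}$,*
$$
\big|\mathbb P(\|S\|^2>\tau)-\mathbb P(Y>\tau)\big|\le C_\vartheta\,\beta\,\ell .
$$

For NEWMA started at time $0$, this gives the following bound, which is also uniform in the ratio $\Lambda/\lambda$.

**Corollary 3 (NEWMA at a given time).** *There is an absolute constant $C$ with the following property. Let $K=2+\|\mathbf z_0-\theta\|^2/\|\Sigma\|_{\rm HS}$ and $t\ge C\lambda^{-1}\log(K/\lambda)$. Then*
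$$
\sup_{\tau\ge\operatorname{tr}\Sigma}\Big|\mathbb P\big(\|\mathbf z_t-\mathbf z_t'\|^2>\|\gamma\|^2\tau\big)-\mathbb P(Y>\tau)\Big|\le C\beta\Lambda .
$$

For random Fourier features, $\|\Psi\|=1$, so $\beta\le4/\|\Sigma\|_{\rm HS}^2$. The number of features and the dimension of the samples do not otherwise appear.

The proof of Theorem 2 rests on three observations.

1. We replace the samples by Gaussian vectors, *oldest first*. By (2), the Gaussian part already in place always has at least about $1/\ell$ times the variance of the next sample. It hides the discreteness of that sample at every scale.
2. This smoothing is effective unless $\langle\Sigma S,S\rangle$ is small. Whatever the spectrum, it is unlikely that this quantity is small while $\|S\|^2>\tau$.
3. The third-order terms would contribute $\sqrt{\beta\ell}$. They vanish under the Gaussian law because balls are symmetric, and a second round of replacements brings them down to $\beta\ell$.

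**Remark 1.** These results concern the false alarm probability at one time. They do not describe the average run length, and they do not include the error made in estimating $\Sigma$. We have not tried to make the constants small enough for numerical use.

## 4 Lower bounds

### 4.1 Thresholds computed from the covariance

One could hope to improve on Corollary 3 by correcting the quantiles of $Y$ as a function of $\Sigma$, $\lambda$ and $\Lambda$. The next theorem, proved in App. A.2, rules this out.

**Theorem 4 (Optimality of the rate).** *For every level $\rho\in(0,1)$ there is $c_\rho>0$ with the following property. Take any weights as in (1), put $\ell=\max_sw_s^2$, and let $\bar\beta\ge5$. There are two centered distributions for $X$, both on $\mathbb R$ or both on $\mathbb R^2$, with identity covariance and kurtosis at most $\bar\beta$, such that every threshold $\tau$ satisfies*
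$$
\big|\mathbb P(\|S\|^2>\tau)-\rho\big|\ge c_\rho\min(\bar\beta,1/\ell)\sum_sw_s^4
$$
*for at least one of them. For NEWMA, the right-hand side is at least $c_\rho\min(1,\bar\beta\Lambda)/1024$.*

Together with Theorem 2, this determines the worst-case error for stationary NEWMA. Over distributions with kurtosis at most $\bar\beta\ge5$ and thresholds above the mean, it is $\min(1,\bar\beta\Lambda)$ up to absolute constants.

### 4.2 Sliding windows

Condition (2) cannot be weakened to $\max_sw_s^2\le\ell$. The reason is the classical lattice example.

**Proposition 5 (Windows converge more slowly).** *There is an absolute $c>0$ such that, for SW with any window size $B$ and $X$ uniform on $\{-1,1\}$,*
$$
\sup_{\tau\ge\operatorname{tr}\Sigma}\big|\mathbb P(\|S\|^2>\tau)-\mathbb P(Y>\tau)\big|\ge cB^{-1/2}.
$$

On the same data, the corresponding stationary NEWMA with fixed $\Lambda/\lambda$ has error $\mathcal O(1/B)$.

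### 4.3 The range of thresholds

The condition $\vartheta<1$ in Theorem 2 is also sharp. Our example follows the idea of [15]: one large eigenvalue is accompanied by many very small ones.

**Proposition 6 (Failure at $\vartheta=1$).** *There is an absolute $c>0$ with the following property. For any weights as in (1), there are a finite-dimensional $X$ with $\beta\le8$ and a threshold $\tau\ge\operatorname{tr}\Sigma-\|\Sigma\|_{\rm HS}$ such that*
$$
\big|\mathbb P(\|S\|^2>\tau)-\mathbb P(Y>\tau)\big|\ge c\Big(\sum_sw_s^4\Big)^{1/4}.
$$
*For NEWMA, the right-hand side is at least $c\Lambda^{1/4}/4$.*

## 5 The adaptive threshold

The authors of [11] also propose a threshold that needs no knowledge of $\Sigma$, and leave its analysis open. It maintains exponentially weighted averages, with rate $\alpha$, of $\|\mathbf z_t-\mathbf z'_t\|^2$ and of its square. These give a running mean $\mu_t$ and standard deviation $\sigma_t$. Time $t$ is flagged when $\|\mathbf z_t-\mathbf z'_t\|^2\ge\mu_t+a\sigma_t$.

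**Proposition 7 (Slow adaptation).** *For NEWMA in the stationary regime and any $a>0$,*
$$
\limsup_{\alpha\to0}\ \limsup_{t\to\infty}\Big|\mathbb P(t\text{ is flagged})-\mathbb P\big(Y>\operatorname{tr}\Sigma+a\sqrt2\,\|\Sigma\|_{\rm HS}\big)\Big|\le C(1+a)\beta\Lambda,
$$
*where $C$ is an absolute constant.*

For example, the value $a=1.64$ is suggested in [11] for a $5\%$ level, on the basis of a normal approximation of $Y$. If $\Sigma$ has rank two with equal eigenvalues, then $Y$ is exponential. The level under slow adaptation is then $e^{-2.64}\approx7.1\%$, up to $\mathcal O(\beta\Lambda)$.

## 6 Conclusion and outlooks

For thresholds above the mean, the limit theorem of [11] holds with error $\mathcal O(\beta\Lambda)$ under its original moment assumption. In the worst case, no calibration based on the covariance improves on this order. The gain over sliding windows comes from never discarding a sample abruptly.

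Two questions remain open. The first is whether a bound on the *relative* error holds for very small false alarm probabilities, say for bounded features. The second is whether $\Lambda^{1/4}$ is the exact worst-case rate over all thresholds.

## A Proofs of Theorems 2 and 4

### A.1 Error under the null (Thm. 2)

**Reductions.** It suffices to treat a finite-dimensional $\mathcal H$ with $\Sigma$ invertible. Indeed, project $X$ onto the first $N$ eigenvectors with nonzero eigenvalues. This does not increase $\operatorname{tr}\Sigma-\vartheta\|\Sigma\|_{\rm HS}$. As $N$ grows, the kurtosis converges to $\beta$, and the two squared norms increase to $\|S\|^2$ and $Y$, so both tail probabilities converge.

By scaling, we take $\|\Sigma\|_{\rm HS}=1$, so that $\Sigma$ has operator norm at most $1$. Put
$$
\varepsilon=\beta\ell,\qquad \kappa=\frac{1-\vartheta}2,\qquad r=\frac{\sqrt\kappa}{4},\qquad \Gamma(z)=\langle\Sigma z,z\rangle,\qquad \delta_s=\frac{w_s^2}{v_s}\le\ell .
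$$
Constants $C$ depend only on $\vartheta$, and on the order $q$ when a moment norm $\|\cdot\|_q$ is bounded. We may assume that $\varepsilon$ is smaller than any given such constant, since otherwise the theorem is trivial. In particular, $v_{s+1}\ge v_s/2>0$.

From (2) and the concavity of $v\mapsto v^\nu$, for $0<\nu\le1$,
$$
\sum_sw_s^4\le\ell,\qquad \sum_{s\ge j}|w_s|^3\le\sqrt\ell\,v_j^{3/2},\qquad \sum_s\delta_sv_s^\nu\le\sum_s\frac{v_s^\nu-v_{s+1}^\nu}{\nu}=\frac1\nu. \tag{3}
$$

**Hybrids.** Truncate the summands by setting $y_s=w_sX_s\mathbf 1\{\|w_sX_s\|\le r\}$. For $0\le k\le4$,
$$
\mathbb E\big[\|w_sX\|^k\,\mathbf 1\{\|w_sX\|>r\}\big]\le r^{k-4}\beta w_s^4. \tag{4}
$$
Hence the probability that truncation changes any summand is at most $C\varepsilon$, and $\sum_s\|\mathbb Ey_s\|\le C\varepsilon\le r$. The centered vectors $\tilde y_s=y_s-\mathbb Ey_s$ satisfy
$$
\|\tilde y_s\|\le1,\qquad \operatorname{Cov}(\tilde y_s)\preceq w_s^2\Sigma,\qquad \mathbb E\|\tilde y_s\|^4\le16\beta w_s^4. \tag{5}
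$$

Let $Z_s=\sum_{j<s}y_j$, and take $G$ independent of the samples. A *hybrid of index $s$* is a vector
$$
T=Z_s+a+\sqrt v\,G,
$$
where $a$ is a deterministic vector with $\|a\|\le r$ and $v\in[v_{s+1},v_s]$. Two hybrids play a special role:
$$
T_s=Z_s+\sqrt{v_s}\,G,\qquad U_s=Z_s+\sqrt{v_{s+1}}\,G .
$$
Note that $T_0=G$ and $T_{s+1}=U_s+y_s$.

#### Step 1: moments

A *contraction* with directions $e_1,\dots,e_K$ is a function of $z$ given by a product of factors $\langle\Sigma^jz,e_p\rangle$ and $\langle\Sigma^je_p,e_{p'}\rangle$, in which each direction occurs exactly once. The exponents $j\ge0$ may vary between factors.

**Lemma 8 (Moments of hybrids).** *Let $T=Z_s+a+\sqrt vG$ with $\|a\|\le1$ and $0\le v\le1$.*

*(i) If a linear map $L$ has operator norm at most $1$ and $\mathbb E\|LX\|^2\le1$, then $\mathbb E\|LT\|^q\le C$ for every $q\ge2$. In particular, $\Gamma(T)$, and $\langle T,e\rangle$ for $\|e\|\le1$, have bounded moments of all orders.*

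*(ii) Let $\Pi$ be a contraction whose directions are $k$ deterministic unit vectors and $i$ independent copies of $X$, each copy repeated three times. Assume that $k+3i\le7$, and that $k=0$ if $i=2$. If $V\ge0$ and $(V,T)$ is independent of the copies, then*
$$
\mathbb E\big[V\,|\Pi(T)|\big]\le C\beta^{i/2}\|V\|_4 .
$$

*Proof.* (i) By (5), $\sum_j\mathbb E\|L\tilde y_j\|^q\le\sum_j\mathbb E\|L\tilde y_j\|^2\le1$. Lemma 13 then bounds the moments of $L\sum_{j<s}\tilde y_j$. The deterministic part of $T$ has norm at most $2$, and $LG$ is Gaussian with $\mathbb E\|LG\|^2\le1$. The two special cases are $L=\Sigma^{1/2}$ and $L=\langle\cdot,e\rangle$.

(ii) Each copy occurs an odd number of times, so some factor contains it exactly once. Write $\Pi=\Pi_1\Pi_2$, with $\Pi_1$ chosen as follows.

- If $i=0$, take $\Pi_1=1$.
- If $i=1$, take one factor that contains $X$ exactly once.
- If $i=2$, take a factor $\langle\Sigma^jX,X'\rangle$ if there is one. Otherwise, take a product $\langle\Sigma^jT,X\rangle\langle\Sigma^{j'}T,X'\rangle$.

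We have $\mathbb E\Pi_1^2\le C$, by (i) and the bounds
$$
\mathbb E\langle\Sigma^jX,e\rangle^2\le1,\qquad \mathbb E\langle\Sigma^jX,X'\rangle^2\le\operatorname{tr}\Sigma^2=1,\qquad \mathbb E\big[\langle\Sigma^jT,X\rangle^2\mid T\big]\le\Gamma(T).
$$
The product $\Pi_2$ contains each copy exactly twice. By (i) and Hölder's inequality, its $L^4$ norm given the copies is at most $C$ times the product of their squared norms. Therefore $\mathbb E[V^2\Pi_2^2]\le C\beta^i\|V\|_4^2$, and the Cauchy–Schwarz inequality concludes. ∎

#### Step 2: non-degeneracy above the threshold

The next lemma takes the place of the usual conditions on the eigenvalues.

**Lemma 9 (Non-degeneracy).** *Let $u_0=\varepsilon^{1/57}$. For every hybrid $T$ and every $u\ge u_0$,*
$$
\mathbb P\big(\|T\|^2>\operatorname{tr}\Sigma-1+\kappa,\ \Gamma(T)\le u\big)\le Cu^{57}.
$$

*Proof.* We may assume that $u$ is small. Put $d_j=\min(1,\xi_j^2/\sqrt u)$.

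*Case 1: $\sum_jd_j\ge228$.* We bound $\mathbb P(\Gamma(T)\le u)$. At a cost $C\varepsilon\le Cu^{57}$, replace $T$ by its version $T^\circ$ without truncation.

Let $\zeta$ be a centered real variable and $\zeta'$ an independent copy. Then
$$
|\mathbb Ee^{\mathrm i\zeta}|^2=\mathbb E\cos(\zeta-\zeta')\le1-\mathbb E\zeta^2+\tfrac43\mathbb E|\zeta|^3 .
$$
Since $\sum_{j<s}w_j^2+v\ge1/2$, the characteristic function $\varphi$ of $T^\circ$ satisfies
$$
|\varphi(y)|\le\exp\big(-\tfrac14\Gamma(y)+\tfrac23\sqrt\ell\,m_3(y)\big),\qquad m_3(y)=\mathbb E|\langle X,y\rangle|^3 .
$$
Let $G'$ be an independent copy of $G$. Since $\mathbb Ee^{-2\Gamma(T^\circ)/u}=\mathbb E\varphi(2G'/\sqrt u)$, we get
$$
\mathbb P(\Gamma(T^\circ)\le u)\le C\,\mathbb Ee^{-\Gamma(G')/u}+C\,\mathbb P\big(\sqrt\ell\,m_3(G')>u^{3/2}\big).
$$

For the first term, $1+\xi_j^2/u\ge1+d_ju^{-1/2}\ge u^{-d_j/2}$. Hence
$$
\mathbb Ee^{-\Gamma(G')/u}=\prod_j(1+2\xi_j^2/u)^{-1/2}\le u^{\sum_jd_j/4}\le u^{57}.
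$$
For the second term, Minkowski's inequality and the Cauchy–Schwarz inequality give
$$
\|m_3(G')\|_4\le C\,\mathbb E\,\Gamma(X)^{3/2}\le C\big(\mathbb E\,\Gamma(X)\;\mathbb E\|X\|^4\big)^{1/2}=C\sqrt\beta .
$$
By Markov's inequality, that term is at most $C\varepsilon^2u^{-6}\le Cu^{57}$.

*Case 2: $\sum_jd_j<228$.* Let $P$ project onto the eigenvectors with $\xi_j\le u^{1/4}$, and put $\sigma=\|\Sigma P\|_{\rm HS}$. Then $\sigma^2\le228\sqrt u$. The other eigenvalues are at most $1$ and their squares sum to $1-\sigma^2$, so
$$
\operatorname{tr}\Sigma\ge\operatorname{tr}(\Sigma P)+1-\sigma^2 .
$$
Moreover, $\Gamma(T)\le u$ implies $\|T-PT\|^2\le u^{3/4}$. For small $u$, the event in the lemma therefore implies
$$
\|PT\|^2>\operatorname{tr}(\Sigma P)+\kappa/2. \tag{6}
$$
This is impossible if $P=0$, so assume $\sigma>0$.

Put $a'=a+\mathbb EZ_s$ and $\tilde Z_j=a'+\sum_{i<j}\tilde y_i$. We have $\|a'\|^2\le4r^2=\kappa/4$. Expanding the square and using (5) gives
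$$
\|PT\|^2\le\operatorname{tr}(\Sigma P)+\kappa/4+R_1+R_2+R_3,
$$
where
$$
R_1=\sum_{j<s}\big(\|P\tilde y_j\|^2-\mathbb E\|P\tilde y_j\|^2\big),\qquad R_2=2\sum_{j<s}\langle P\tilde Z_j,\tilde y_j\rangle,
$$
$$
R_3=2\sqrt v\,\langle P\tilde Z_s,G\rangle+v\big(\|PG\|^2-\operatorname{tr}(\Sigma P)\big).
$$

By (3) and (5), $\mathbb ER_1^2\le C\varepsilon$. Now take $q=456$. Lemma 8(i), with $L=\sigma^{-1/2}\Sigma^{1/2}P$, gives $\|\Gamma(P\tilde Z_j)\|_{q/2}\le C\sigma$ for $j\le s$. By Lemma 13, $\|PG\|^2-\operatorname{tr}(\Sigma P)$ has $L^q$ norm at most $C\sigma$. Hence $\|R_3\|_q\le C\sqrt\sigma$.

The sum $R_2$ is a martingale. Its $j$th increment has conditional variance at most $4w_j^2\Gamma(P\tilde Z_j)$. Conditioning on $\tilde y_j$ and using Lemma 8(i), we see that the $q$th absolute moment of this increment is at most $C\,\mathbb E\|\tilde y_j\|^q\le C\beta w_j^4$. Lemma 13 gives $\mathbb E|R_2|^q\le C(\sigma^{q/2}+\varepsilon)$.

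By Markov's inequality, (6) has probability at most $C(\sigma^{228}+\varepsilon)\le Cu^{57}$. ∎

#### Step 3: one replacement

Let $H$ be a smooth function on $\mathcal H$ whose derivatives have polynomial growth. Define
$$
\mathcal LH(z)=\mathbb E\,D^2H(z)[X,X],\qquad \mathcal JH(z)=\mathbb E\,D^3H(z)[X,X,X],
$$
$$
[H]_s=\sup\ v_s^{k/2}\,\big|\mathbb E\,D^kH(T)[e_1,\dots,e_k]\big| .
$$
The supremum is over $1\le k\le4$, unit vectors $e_1,\dots,e_k$, and hybrids $T$ of index $s$.

**Lemma 10 (One replacement).** *For every $s$ and every $v\in[v_{s+1},v_s]$,*
$$
\Big|\mathbb EH(T_{s+1})-\mathbb EH(T_s)-\frac{w_s^3}{6}\,\mathbb E\mathcal JH(U_s)\Big|\le C\varepsilon\,\delta_s[H]_s, \tag{7}
$$
$$
\big|\mathbb EH(Z_s+\sqrt vG)-\mathbb EH(T_s)\big|\le\sqrt\beta\,\delta_s[H]_s. \tag{8}
$$

*Proof.* Expand $H(U_s+y_s)$ to third order around $U_s$, with integral remainder. Given $y_s$, each vector $U_s+hy_s$ with $0\le h\le1$ is a hybrid of index $s$. So the expected remainder is at most $\beta w_s^4v_s^{-2}[H]_s$ in absolute value. By (4), replacing $y_s$ by $w_sX_s$ in the three Taylor terms costs at most $C$ times the same quantity. Thus
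$$
\mathbb EH(T_{s+1})=\mathbb EH(U_s)+\frac{w_s^2}2\mathbb E\mathcal LH(U_s)+\frac{w_s^3}6\mathbb E\mathcal JH(U_s)+\mathcal O\big(\beta\delta_s^2[H]_s\big).
$$

By the heat equation, the first two derivatives of $v\mapsto\mathbb EH(Z_s+\sqrt vG)$ are $\frac12\mathbb E\mathcal LH$ and $\frac14\mathbb E\mathcal L^2H$, evaluated at $Z_s+\sqrt vG$. Since $\mathbb E\|X\|^2\le\sqrt\beta$, they are bounded on $[v_{s+1},v_s]$ by $\sqrt\beta\,v_s^{-1}[H]_s$ and $\beta v_s^{-2}[H]_s$. The first bound gives (8). The second gives
$$
\mathbb EH(T_s)=\mathbb EH(U_s)+\frac{w_s^2}2\mathbb E\mathcal LH(U_s)+\mathcal O\big(\beta\delta_s^2[H]_s\big).
$$
Subtracting the two expansions and using $\beta\delta_s\le\varepsilon$ proves (7). ∎

**Lemma 11 (Thin shells).** *For every hybrid $T$, every $\tau$ and every $\eta>0$,*
$$
\mathbb P(\tau\le\|T\|^2\le\tau+\eta)\le C(\eta+\varepsilon^{1/9})^{1/2}.
$$

*Proof.* We may assume that $\varepsilon^{1/9}\le\eta\le1$. Choose a smooth $h$ with values in $[0,1]$, equal to $1$ on $[\tau,\tau+\eta]$ and supported in $[\tau-\eta,\tau+2\eta]$, whose first four derivatives are bounded by $C\eta^{-4}$.

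Write $T=Z_s+a+\sqrt vG$ and $H(z)=h(\|z+a\|^2)$. The derivatives of $H$ are linear combinations of derivatives of $h$ times contractions evaluated at $z+a$. By Lemma 8(ii),
$$
[H]_j\le C\eta^{-4}\sqrt{v_j},\qquad |\mathbb E\mathcal JH(U_j)|\le C\eta^{-4}\sqrt\beta .
$$
Summing (7) over $j<s$, and using (8) and (3), we get
$$
\big|\mathbb Eh(\|T\|^2)-\mathbb Eh(\|G+a\|^2)\big|\le C\eta^{-4}\sqrt\varepsilon\le C\sqrt\eta .
$$
Finally, $\operatorname{Var}\|G+a\|^2\ge2$, so Lemma 14 gives $\mathbb Eh(\|G+a\|^2)\le C\sqrt\eta$. ∎

#### Step 4: smoothing by the older samples

Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\tau'\ge\operatorname{tr}\Sigma-1+\kappa$, define
$$
f(y)=\chi\big(1+(y-\tau')/\varepsilon^2\big),\qquad F(z)=f(\|z\|^2)\,\chi(\Gamma(z)/u_0).
$$
Let $n$ be the first index with $v_n\le\varepsilon^5$, and put $\omega_s=v_s^{1/300}+\varepsilon^{1/300}$. We have $\sum_{s<n}\delta_s\le\log(1/v_n)\le\log(2\varepsilon^{-5})$. Together with (3), this gives
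$$
\sum_{s<n}\delta_s\omega_s\le C. \tag{9}
$$

**Lemma 12 (Derivative bounds).** *For every $s<n$,*
$$
[F]_s\le C\omega_s,\qquad [\mathcal JF]_s\le C\sqrt\beta\,v_s^{-3/2}\omega_s,\qquad |\mathbb E\mathcal J^2F(U_s)|\le C\beta\,v_s^{-3}\omega_s .
$$

*Proof.* Let $T=m+\sqrt vG$ be a hybrid of index $s$, where $m=Z_s+a$. Take $K=k+3i\ge1$ directions as in Lemma 8(ii). All three claims follow from
$$
\big|\mathbb E\,D^KF(T)[\text{directions}]\big|\le C\beta^{i/2}v_s^{-K/2}\omega_s, \tag{10}
$$
which we now prove.

*Form of the derivatives.* For $j\ge1$, put $\Gamma_j(z)=\langle\Sigma^jz,z\rangle$, so that $0\le\Gamma_j\le\Gamma$. A *multiplier of order $p$* is a function
$$
M=\Gamma^{-p}\,\tilde\chi(\Gamma/u_0)\times\big(\text{a product of ratios }\Gamma_j/\Gamma\big),
$$
where $\tilde\chi$ is smooth, vanishes on $[0,1]$ and is constant on $[2,\infty)$. Below, the functions $\tilde\chi$, the numbers of terms and their coefficients all come from a finite list that depends only on $\chi$. For $0\le p\le7$ we therefore have
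$$
|M|\le C\,\mathbf 1\{\Gamma\ge u_0\}(1+1/\Gamma)^7 .
$$
By the chain rule, for any smooth $g$, the $K$th derivative of $g(\|z\|^2)\chi(\Gamma(z)/u_0)$ is a linear combination of terms
$$
g^{(j)}(\|z\|^2)\,M(z)\,\Pi(z), \tag{11}
$$
where $0\le j\le K$, $\Pi$ is a contraction, and $M$ is a multiplier of order at most $K-j$.

Summing Lemma 9 over dyadic values of $u$ shows that
$$
V_0=\mathbf 1\{\|T\|^2>\tau',\ \Gamma(T)\ge u_0\}\,(1+1/\Gamma(T))^7\quad\text{satisfies}\quad\|V_0\|_8\le C. \tag{12}
$$

Now put $\eta=v_s^{1/4}$, which is at least $\varepsilon^2$ because $s<n$. Split $f=f_0+f_1$, where $f_0(y)=\chi(1+(y-\tau')/\eta)$. Then $|f_1|\le1$, and $f_1$ vanishes outside $(\tau',\tau'+\eta)$.

*Contribution of $f_0$.* We have $|f_0^{(j)}(y)|\le C\eta^{-j}\mathbf 1\{y>\tau'\}$. By (11), (12) and Lemma 8(ii), this part contributes at most $C\beta^{i/2}v_s^{-K/4}$. Since $K\ge1$, this is within the bound (10).

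*Contribution of $f_1$.* We remove the derivatives from $f_1$ by integrating by parts. Condition on $m$ and on the directions, so that $T\sim\mathcal N(m,v\Sigma)$. Define
$$
\mathcal A\psi(z)=D\psi(z)[\Sigma z],\qquad b_0(z)=\frac{\langle z-m,z\rangle}v-\operatorname{tr}\Sigma,\qquad b_j=\mathcal A^jb_0 .
$$
Gaussian integration by parts gives $\mathbb E\mathcal A\psi(T)=\mathbb E[\psi(T)b_0(T)]$. Apply this to $\psi=g(\|z\|^2)\phi/(2\Gamma)$, noting that $\mathcal A\|z\|^2=2\Gamma$. We obtain
$$
\mathbb E\big[g'(\|T\|^2)\,\phi(T)\big]=\mathbb E\Big[g(\|T\|^2)\,\Big((b_0-\mathcal A)\frac{\phi}{2\Gamma}\Big)(T)\Big]. \tag{13}
$$
This holds for smooth $g$ and $\phi$ with derivatives of polynomial growth, provided that $\phi$ vanishes on $\{\Gamma\le u_0\}$.

The operator $\mathcal A$ is a derivation, with $\mathcal A\Gamma_j=2\Gamma_{j+1}$ and $\mathcal A\langle\Sigma^jz,e\rangle=\langle\Sigma^{j+1}z,e\rangle$. It therefore maps a contraction to a sum of contractions, and a multiplier to a linear combination of multipliers of the same order. Applying (13) $j$ times to a term (11) with $g=f_1$ thus yields a linear combination of terms
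$$
f_1(\|T\|^2)\,M(T)\,\Pi(T)\prod_lb_{j_l}(T),\qquad \sum_l(j_l+1)\le K, \tag{14}
$$
where $M$ has order at most $K$.

The last factors are explicit:
$$
b_0(T)=\frac{\langle G,m\rangle}{\sqrt v}+\|G\|^2-\operatorname{tr}\Sigma,\qquad b_j(T)=\frac{2^j\Gamma_j(T)-\langle\Sigma^jT,m\rangle}v\quad(j\ge1).
$$
Given $m$, the variable $\langle G,m\rangle$ is Gaussian with variance $\Gamma(m)$. The variable $\|G\|^2-\operatorname{tr}\Sigma$ has bounded moments by Lemma 13, since $\sum_j\xi_j^2=1$. For $j\ge1$, we have $\langle\Sigma^jT,m\rangle^2\le\Gamma(T)\Gamma(m)$. We now remove the conditioning. Lemma 8(i) gives $\|b_j(T)\|_q\le Cv_s^{-(j+1)/2}$ for every $q$, so the product over $l$ in (14) has $L^{16}$ norm at most $Cv_s^{-K/2}$.

By Lemma 8(ii) and Hölder's inequality, the expected absolute value of (14) is at most
$$
C\beta^{i/2}\,\mathbb P(\tau'<\|T\|^2<\tau'+\eta)^{1/16}\,\|V_0\|_8\,v_s^{-K/2}.
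$$
By Lemma 11, the probability factor is at most $C(v_s^{1/128}+\varepsilon^{1/288})\le C\omega_s$. This proves (10). ∎

#### Step 5: two rounds of replacements

We first apply (7) to $H=\mathcal JF$. For $j<n$, Lemma 12 gives
$$
\begin{aligned}
\big|\mathbb E\mathcal JF(T_{j+1})-\mathbb E\mathcal JF(T_j)\big|&\le C\big(|w_j|^3\beta v_j^{-3}+\varepsilon\delta_j\sqrt\beta\,v_j^{-3/2}\big)\omega_j\\
&\le C\beta\sqrt\ell\,\delta_jv_j^{-3/2}\omega_j .
\end{aligned}
$$
Here we used $|w_j|^3=\delta_j^{3/2}v_j^{3/2}$ and $\varepsilon\sqrt\beta\le\beta\sqrt\ell$.

The function $F$ is even, so $\mathcal JF$ is odd and $\mathbb E\mathcal JF(T_0)=\mathbb E\mathcal JF(G)=0$. Summing over $j<s$, and using (8) to pass from $T_s$ to $U_s$, we get
$$
|\mathbb E\mathcal JF(U_s)|\le C\beta\sqrt\ell\sum_{j<s}\delta_jv_j^{-3/2}\omega_j+C\beta\,\delta_sv_s^{-3/2}\omega_s .
$$
Multiply by $|w_s|^3$, sum over $s<n$, and exchange the two sums. By (3) and (9),
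$$
\sum_{s<n}|w_s|^3\,|\mathbb E\mathcal JF(U_s)|\le C\beta\ell\sum_{j<n}\delta_j\omega_j\le C\varepsilon .
$$
We now apply (7) to $H=F$ and sum over $s<n$. The last display, Lemma 12 and (9) give
$$
|\mathbb EF(T_n)-\mathbb EF(G)|\le C\varepsilon .
$$
By Lemma 9 with $u=2u_0$, dropping the factor $\chi(\Gamma/u_0)$ changes each expectation by at most $C\varepsilon$. Therefore
$$
\big|\mathbb Ef(\|T_n\|^2)-\mathbb Ef(Y)\big|\le C\varepsilon. \tag{15}
$$

#### Step 6: the oldest samples

Write $S=S'+S''$, where $S'=\sum_{s<n}w_sX_s$. Outside an event of probability $C\varepsilon$, we have $T_n=S'+\sqrt{v_n}G$, and then
$$
\|S\|^2-\|T_n\|^2=2\langle S',S''-\sqrt{v_n}G\rangle+\big(\|S''\|^2-v_n\operatorname{tr}\Sigma\big)-v_n\big(\|G\|^2-\operatorname{tr}\Sigma\big).
$$
The three terms on the right have second moments at most $8v_n$, $2v_n^2+\varepsilon v_n$ and $2v_n^2$. Since $v_n\le\varepsilon^5$, Chebyshev's inequality gives
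$$
\mathbb P\big(\big|\|S\|^2-\|T_n\|^2\big|>\varepsilon^2\big)\le C\varepsilon .
$$

Let $\tau\ge\operatorname{tr}\Sigma-\vartheta$. For small $\varepsilon$, both $\tau'=\tau-2\varepsilon^2$ and $\tau'=\tau+\varepsilon^2$ are allowed in Step 4. Using (15) with these two values, we obtain
$$
\mathbb P(Y>\tau+2\varepsilon^2)-C\varepsilon\le\mathbb P(\|S\|^2>\tau)\le\mathbb P(Y>\tau-2\varepsilon^2)+C\varepsilon .
$$
By Lemma 14, $\mathbb P(|Y-\tau|\le2\varepsilon^2)\le C\varepsilon$. This proves Theorem 2. ∎

### A.2 Optimality of the rate (Thm. 4)

For $k\in\{1,2\}$, let $p_k$ be the density of $\chi_k^2$, and put $\psi_\tau(u)=\mathbb P(u\chi_k^2>\tau)$. Differentiating twice gives
$$
\psi_\tau''(1)=\tfrac12\,\tau p_k(\tau)\,(\tau-k-2).
$$
The levels $\mathbb P(\chi_1^2>3)\approx0.083$ and $\mathbb P(\chi_2^2>4)\approx0.135$ are different. We can therefore choose $k$ so that the upper $\rho$-quantile $\tau_\rho$ of $\chi^2_k$ is not $k+2$.

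Fix a compact neighborhood $I\subset(0,\infty)$ of $\tau_\rho$ on which $|\psi''_\tau(1)|\ge c_1>0$. The third and fourth derivatives of $\psi_\tau$ are bounded on $[1/2,\infty)$, uniformly in $\tau\in I$. All these bounds depend only on $\rho$.

*The two distributions.* The first is $\mathcal N(0,\mathrm{Id}_k)$, whose kurtosis is $k+2\le4$. For the second, let $b=\max(2,\min(\bar\beta,1/\ell))$ and
$$
X=\sqrt V\,N,\qquad V=1+\zeta(bJ-1).
$$
Here $N\sim\mathcal N(0,\mathrm{Id}_k)$, $J$ is an independent Bernoulli variable with parameter $1/b$, and $\zeta\in(0,1/5]$ is chosen below. The covariance is $\mathrm{Id}_k$, and the kurtosis is
$$
(k+2)\,\mathbb EV^2\le4(1+\zeta^2\bar\beta)\le\bar\beta .
$$

*Their false alarm probabilities.* Under the first distribution, $\mathbb P(\|S\|^2>\tau)=\psi_\tau(1)$. Under the second, conditioning on the $V_s$ shows that this probability is $\mathbb E\psi_\tau(U)$, where $U=\sum_sw_s^2V_s\ge1/2$.

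The variable $U-1$ is a sum of independent centered terms, each bounded by $\zeta b\ell\le2\zeta$. Its variance is
$$
\sigma^2=\zeta^2(b-1)\sum_sw_s^4\le2\zeta^2 .
$$
Hence $|\mathbb E(U-1)^3|\le2\zeta\sigma^2$ and $\mathbb E(U-1)^4\le3\sigma^4+4\zeta^2\sigma^2\le10\zeta^2\sigma^2$. By Taylor's formula, uniformly in $\tau\in I$,
$$
\mathbb E\psi_\tau(U)-\psi_\tau(1)=\sigma^2\big(\tfrac12\psi_\tau''(1)+\mathcal O(\zeta)\big).
$$
Choose $\zeta$, depending only on $\rho$, so that this difference is at least $c_1\sigma^2/4$ in absolute value.

If $\tau\in I$, one of the two probabilities is then at distance at least $c_1\sigma^2/8$ from $\rho$. Since $b-1\ge\frac12\min(\bar\beta,1/\ell)$, this gives the claim. If $\tau\notin I$, then $|\psi_\tau(1)-\rho|$ is at least a positive constant depending only on $\rho$. This also gives the claim, because $\min(\bar\beta,1/\ell)\sum_sw_s^4\le1$.

For NEWMA, Proposition 1 gives $\max_sw_s^2\le4\Lambda$ and $\sum_sw_s^4\ge\Lambda/256$, which yields the last assertion. ∎

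## B Technical proofs

### B.1 Proof of Prop. 1

Put $q_j=1-\lambda_j$, and expand the Blaschke product
$$
\prod_{j=1}^k\frac{\zeta-q_j}{1-q_j\zeta}=\sum_{i\ge0}h_i\zeta^i .
$$
It has modulus $1$ on the unit circle, so $\sum_ih_i^2=1$. It vanishes at every $q_j$, so $\sum_ih_iw_{s+i}=0$ for every $s$. The Cauchy–Schwarz inequality gives $h_0^2w_s^2\le(1-h_0^2)v_{s+1}$, that is, $w_s^2\le(1-h_0^2)v_s$. Since $1-h_0^2=1-\prod_jq_j^2\le2\sum_j\lambda_j$, this proves (2).

For NEWMA, summing geometric series gives
$$
\|\gamma\|^2=\frac\Lambda{2-\Lambda}+\frac\lambda{2-\lambda}-\frac{2\Lambda\lambda}{\Lambda+\lambda-\Lambda\lambda},
$$
which reduces to the stated formula. As $\gamma_0=\Lambda-\lambda$, it follows that $w_0^2\ge\Lambda/2$. Next, write
$$
\gamma_s=(\Lambda-\lambda)(1-\Lambda)^s-\lambda e_s,\qquad 0\le e_s:=(1-\lambda)^s-(1-\Lambda)^s\le(\Lambda-\lambda)s(1-\lambda)^{s-1}. \tag{16}
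$$
This shows that $\gamma_s\ge(\Lambda-\lambda)(1-2s\Lambda)$. Hence $w_s^2\ge\Lambda/8$ for $0\le s\le1/(4\Lambda)$, and $\sum_sw_s^4\ge\Lambda/256$. ∎

### B.2 Proof of Cor. 3

Take $\|\Sigma\|_{\rm HS}=1$. We may assume that $\beta\Lambda\le1$, so that $\operatorname{tr}\Sigma\le\sqrt\beta\le\lambda^{-1/2}$. Indexing the samples by their age, we have
$$
S^{(t)}:=\frac{\mathbf z_t-\mathbf z_t'}{\|\gamma\|}=\sum_{s<t}w_sX_s-\frac{e_t}{\|\gamma\|}(\mathbf z_0-\theta).
$$
By Proposition 1, $\|\gamma\|^2\ge(\Lambda-\lambda)^2/2$. So (16) bounds both $|w_s|$ and $e_s/\|\gamma\|$ by $C\lambda^{-1}e^{-\lambda s/2}$. It follows that
$$
\mathbb E\|S^{(t)}-S\|^2\le CK\lambda^{-4}e^{-\lambda t}\le\lambda^7,
$$
provided the constant in the condition on $t$ is large enough.

Since $\mathbb E\|S\|^2=\operatorname{tr}\Sigma$, we deduce that $\mathbb E\big|\|S^{(t)}\|^2-\|S\|^2\big|\le3\lambda^3$. The two squared norms thus differ by more than $\lambda^2/2$ with probability at most $6\lambda$. We conclude by applying Theorem 2, with $\vartheta=1/2$ and $\ell=4\Lambda$, at the thresholds $\tau\pm\lambda^2/2$, and then Lemma 14. ∎

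### B.3 Proof of Prop. 5

Here $\Sigma=1$, and $\sqrt{2B}\,S$ is a sum of $2B$ independent signs. Let $k$ be the even integer in $(\sqrt{2B},\sqrt{2B}+2]$, and note that $k\le2B$. By Stirling's formula, $S^2$ has an atom of mass at least $2cB^{-1/2}$ at the point $k^2/(2B)>1$, for an absolute $c>0$. The distribution function of $Y$ is continuous, so the supremum is at least half of this mass. ∎

### B.4 Proof of Prop. 6

Take independent variables $N_1\sim\mathcal N(0,1)$, $N_2\sim\mathcal N(0,\mathrm{Id}_D)$ and $V$ uniform on $\{0,2\}$. Put
$$
X=\big(N_1,\sqrt{V/D}\,N_2\big).
$$
Then $\operatorname{tr}\Sigma=2$ and $\|\Sigma\|_{\rm HS}\ge1$, so the threshold $\tau=1$ is allowed. Also $\mathbb E\|X\|^4=7+4/D$, so $\beta\le8$ for $D\ge4$.

As $D\to\infty$, $Y$ converges in law to $W^2+1$ and $\|S\|^2$ converges in law to $W^2+U$. Here $U=\sum_sw_s^2V_s$, and $W$ is an independent standard normal variable. Both limits have continuous distribution functions, so
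$$
\mathbb P(Y\le1)\to0,\qquad \mathbb P(\|S\|^2\le1)\to\mathbb P(W^2\le1-U).
$$
The variable $1-U$ is symmetric, with variance $\sigma^2=\sum_sw_s^4\le1$ and fourth moment at most $3\sigma^4$. The Paley–Zygmund inequality gives $\mathbb P(1-U\ge\sigma/2)\ge3/32$. The second limit is therefore at least
$$
\tfrac3{32}\,\mathbb P(W^2\le\sigma/2)\ge2c\sqrt\sigma
$$
for an absolute $c>0$. It remains to take $D$ large. ∎

### B.5 Proof of Prop. 7

Take $\|\Sigma\|_{\rm HS}=1$, and assume without loss of generality that $\beta\Lambda$ is small. We first show that
$$
\mathbb P(\tau\le Y\le\tau+h)\le Ch\qquad\text{for }\tau\ge\operatorname{tr}\Sigma,\ h>0. \tag{17}
$$
It suffices to treat finite dimension and $h\le1/2$. The vector $G$ is a hybrid for every choice of weights, so we can use Lemma 9 with $\vartheta=0$ and $\varepsilon$ arbitrarily small. Its conclusion thus holds for $T=G$ and all $u>0$.

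Choose a smooth nondecreasing $g$ that vanishes below $\tau-h$, has $g'=1$ on $[\tau,\tau+h]$, and is constant and at most $3h$ above $\tau+2h$. Apply (13) with $m=0$, $v=1$ and $\phi=\chi(\Gamma/u_0)$. By (12), the right-hand side is at most $Ch$, uniformly in $u_0$. Letting $u_0\to0$ proves (17).

Now let $Q_t=\|\mathbf z_t-\mathbf z_t'\|^2/\|\gamma\|^2$. The flagging rule is invariant under scaling, so we may apply it to $Q_t$. This sequence is stationary and ergodic, with $\mathbb EQ_t=\operatorname{tr}\Sigma$ and
$$
\operatorname{Var}Q_t=2\Big(1-\sum_sw_s^4\Big)+\operatorname{Var}(\|X\|^2)\sum_sw_s^4=2+\mathcal O(\beta\Lambda).
$$
Exponentially weighted averages are mixtures of Cesàro averages. We apply the $L^1$ ergodic theorem to $Q_t$ and $Q_t^2$. As $t\to\infty$ and then $\alpha\to0$, the running threshold converges in probability to
$$
\tau^\star=\operatorname{tr}\Sigma+a\sqrt{\operatorname{Var}Q_t}=\operatorname{tr}\Sigma+a\sqrt2+\mathcal O(a\beta\Lambda),
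$$
and $\tau^\star>\operatorname{tr}\Sigma$.

For every $h>0$, the probability of a flag therefore lies asymptotically between $\mathbb P(Q_t>\tau^\star+h)$ and $\mathbb P(Q_t>\tau^\star-h)$. Apply Theorem 2 and (17), and let $h\to0$. ∎

## C Third-party technical results

**Lemma 13 (Burkholder–Rosenthal inequality [14]).** *Let $d_1,\dots,d_n$ be martingale differences with values in a Hilbert space, relative to a filtration $(\mathcal F_j)$. For every $q\ge2$, there is $C_q$ depending only on $q$ such that*
$$
\mathbb E\Big\|\sum_jd_j\Big\|^q\le C_q\,\mathbb E\Big(\sum_j\mathbb E\big[\|d_j\|^2\mid\mathcal F_{j-1}\big]\Big)^{q/2}+C_q\sum_j\mathbb E\|d_j\|^q .
$$

**Lemma 14 (Carbery–Wright inequality [5]).** *There is an absolute constant $C$ with the following property. If $R$ is a polynomial of degree at most two in a Gaussian vector and $\operatorname{Var}R\ge1$, then*
$$
\mathbb P(|R-\tau|\le h)\le C\sqrt h\qquad\text{for all }\tau\in\mathbb R,\ h>0 .
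$$

The constant does not depend on the dimension. By passing to the limit, the bound also holds for $Y$ when $\mathcal H$ is infinite-dimensional and $\|\Sigma\|_{\rm HS}=1$.
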